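\documentclass[preprint]{imsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{natbib}
\RequirePackage[colorlinks,citecolor=cyan,urlcolor=blue,linkcolor=blue]{hyperref}

\newcommand{\wh}{\widehat}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\mad}{\operatorname{mad}}
\newcommand{\med}[1]{\operatorname{med}\left(#1\right)}
\newcommand{\pr}[1]{\mathbb{P}\left(#1\right)}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}
\title{The exact sub-Gaussian constant of the median of overlapping means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Median of overlapping means}

\begin{abstract}
Minsker's version of the median of means assembles each average from $l$ small blocks, and it becomes efficient as $l\to\infty$. This note asks how much is lost when $l$ is kept fixed. For normal data and $l\notin\{3,4,5\}$, we show that the estimator is sub-Gaussian at all sample sizes and all confidence levels with variance proxy $2^{1/l}\sigma^2/N$, and that the factor $2^{1/l}$ cannot be reduced. The bound extends, with an explicit remainder, to every distribution with finite variance and to the estimator computed from randomly chosen averages. The proof combines the Brascamp--Lieb inequality with a recent bound on the mean absolute deviation of i.i.d.\ sums.
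\end{abstract}
\end{frontmatter}

%################
\section{Introduction.}
\label{sec:intro}
%################

Let $X_1,\ldots,X_N$ be independent observations from a distribution $P$ with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. We say that an estimator $\widetilde\mu$ is sub-Gaussian with constant $L$ on a range of values of $t$ if
\begin{equation}
\label{eq:subg}
\pr{|\widetilde\mu-\mu|\geq \sigma\sqrt{t/N}}\leq Ce^{-t/L}
\end{equation}
on that range, where $C$ is an absolute constant. The best possible value is $L=2$. Estimators that approach it for heavy-tailed data were constructed by \citet{catoni}, \citet{devroye} and \citet{leevaliant}.

\citet{minsker22,minsker23} showed that the median of means also approaches $L=2$ once the averages are allowed to overlap; see \citet{minskeryao} for a multivariate extension. The estimator of \citet{minsker23} cuts the sample into $kl$ blocks and takes the median of the averages over all unions of $l$ blocks. It satisfies \eqref{eq:subg} with $L=2+o(1)$ when $P$ has $2+\eps$ moments, $l\to\infty$ slowly, and $t$ lies in a range that ends at $o(k/l)$.

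The number of averages grows exponentially with $l$, so one would like to stop at a fixed value. This leads to the question studied here: \emph{for a given $l$, what is the smallest constant $L$ that is valid at all confidence levels, including $t\geq k$?}

A natural guess comes from the asymptotic variance. The estimator is the generalized Hodges--Lehmann estimator \citep{hl,serfling} applied to the block means. For normal data its asymptotic variance exceeds that of the sample mean by the factor $l\arcsin(1/l)\approx 1+\frac{1}{6l^2}$ \citep[see][Section 2]{minsker22}. This guess has the wrong order in $l$. We prove that
\[
L=2\cdot 2^{1/l}\approx 2\left(1+\frac{\log 2}{l}\right)
\]
for $l\leq2$ and for $l\geq 6$. For example, at $l=6$ the variance is inflated by $0.5\%$ and the sub-Gaussian constant by $12\%$. For $l=3,4,5$ we only locate $L$ between $2\cdot 2^{1/l}$ and $2(1+1/l)$, two numbers that differ by less than $6\%$.

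The lower bound is simple: to move half of the averages, it suffices to move a fraction $2^{-1/l}$ of the blocks. The main task is to show that no cheaper way exists, for any $k$ and $t$. Gaussian concentration for Lipschitz functions is of no help, as it loses a factor of $k$. We use instead a new inequality for the median of the projections of a Gaussian vector on a tight frame (Theorem \ref{th:frame}). Its hypothesis is verified with the help of bounds on sums of squared degrees in graphs \citep{ak} and hypergraphs \citep{degrees}. A by-product is an entropic refinement of the inequality between the mean and the median of an i.i.d.\ average (Corollary \ref{cor:entropy}).

\subsection{Notation.}

We write $[n]=\{1,\ldots,n\}$ and $a_+=\max(a,0)$, and $a\ll b$ means that $a/b\to0$. For $z\in\R^n$ and $J\subseteq[n]$, the average of the coordinates in $J$ is $\bar z_J$, the average of all coordinates is $\bar z$, and $|z|$ is the Euclidean norm. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The letter $\Gamma$ denotes a standard normal vector with coordinates $\Gamma_j$. For a random variable $W$, set $\|W\|_2=(\E W^2)^{1/2}$ and
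\[
\mad(W)=\inf_{c\in\R}\E|W-c|.
\]
When a median is not unique, all statements hold for any choice of it.

%#################
\section{Main results.}
%#################

Let $k\geq2$ and $l\geq1$ be integers such that $n=kl$ divides $N$, and set $m=N/k$. Partition the sample into $n$ blocks of size $m/l$, and let $Z_1,\ldots,Z_n$ be the block means. With $\mathcal A_n^{(l)}$ the family of all $l$-element subsets of $[n]$, the estimator of \citet{minsker23} is
\[
\wh\mu_N=\med{\bar Z_J,\ J\in\mathcal A_n^{(l)}}.
\]
We also consider the cheaper version $\wh\mu_{N,T}=\med{\bar Z_{J_1},\ldots,\bar Z_{J_T}}$, where $J_1,\ldots,J_T$ are drawn uniformly from $\mathcal A_n^{(l)}$, independently of each other and of the data.

The distribution $P$ enters our bounds only through
\[
\kappa=\sup_{x\in\R}\left|\pr{\sqrt{m/l}\,(Z_1-\mu)/\sigma\leq x}-\Phi(x)\right|.
\]
For normal data, $\kappa=0$. In general, $\kappa\to0$ as $m/l\to\infty$, and $\kappa=O\big((m/l)^{-\eps/2}\big)$ if $P$ has $2+\eps$ moments with $0<\eps\leq1$ \citep{feller}. Finally, put
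\[
\gamma_l=\begin{cases}2^{1/l}-1,& l\notin\{3,4,5\},\\ 1/l,& l\in\{3,4,5\},\end{cases}
\]
and note that $\log2\leq l\gamma_l\leq1$.

\begin{theorem}
\label{th:main}
Let $t>0$ and $\zeta=5\sqrt{\frac{lt}{k-1}}+\frac{10t}{k-1}$. Then
\[
\pr{|\wh\mu_N-\mu|\geq\sigma\sqrt{\frac tN}}\leq 5\exp\left(-\frac{t}{2(1+\gamma_l)}+n\kappa\left(e^\zeta-1\right)\right).
\]
The same bound holds for $\wh\mu_{N,T}$ with $k^2\zeta^2/(8T)$ added to the exponent. In particular, if the data are normal and $l\notin\{3,4,5\}$, then $\wh\mu_N$ satisfies \eqref{eq:subg} with $L=2^{1+1/l}$ for all $k\geq 2$ and $t>0$.
\end{theorem}

The next result shows that the remainder is negligible well beyond $t=k$, and that every distribution attains the constant $2^{1+1/l}$ there when $l\notin\{3,4,5\}$.

\begin{theorem}
\label{th:sharp}
Fix $l$ and a distribution $P$ with finite variance, and let $k,m\to\infty$. Set $t_{\max}=\frac{k-1}{11}\log(1/\kappa)$, which is infinite if $\kappa=0$ and satisfies $t_{\max}\gg k$ in any case. Denote $p(t)=\pr{|\wh\mu_N-\mu|\geq\sigma\sqrt{t/N}}$.
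\begin{enumerate}
\item[(a)] If $k\kappa^2\ll t_{\min}$, then $p(t)\leq5\exp\left(-\frac{t}{2(1+\gamma_l)+o(1)}\right)$ uniformly over $t_{\min}\leq t\leq t_{\max}$.
\item[(b)] If $k\ll t\leq t_{\max}$, then $p(t)\geq\exp\left(-\frac{t}{2^{1+1/l}+o(1)}\right)$.
\end{enumerate}
\end{theorem}

\begin{remark}\hfill
\begin{enumerate}
\item[(a)] Since $k^2\zeta^2/(8T)\leq(13n+100t)\,t/T$, subsampling preserves the constant as soon as $T\gg n+t$. Sharp non-asymptotic bounds for $\wh\mu_{N,T}$ were left open in \citet[Remark 1(c)]{minsker23}. For fixed $l$ and $t=O(k)$, our requirement is the condition $T\gg k$ given there for asymptotic equivalence. For earlier exponential bounds with random subsets, see \citet{laforgue} and \citet{maurer}.
\item[(b)] The bound is designed for fixed $l$. If $l$ grows and $t\leq k/l$, the remainder is $o(t)$ for $t\gg kl^3\kappa^2$, which depends on $l$ less favorably than the range in \citet{minsker23}.
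\item[(c)] The proof uses only two properties of $\gamma_l$: the bounds $\log2\leq l\gamma_l\leq1$ and Lemma \ref{lemma:mad} below. For $l\geq6$ that lemma rests on a theorem quoted from the preprint \citet{degrees}. The values $l=3,4,5$ are exceptional only because the quoted statement does not include them. With $1/l$ in place of $\gamma_l$, all our results hold for every $l$ independently of that preprint.
\end{enumerate}
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:main}]
Write $\gamma=\gamma_l$, $\xi_j=\sqrt{m/l}\,(Z_j-\mu)/\sigma$ and $\theta=\sqrt{t/n}$. For $z\in\R^n$, let $U(z)$ be the fraction of sets $J\in\mathcal A_n^{(l)}$ with $\bar z_J\geq\theta$. Define
\[
\lambda(x)=5x+10x^2,\qquad x_0=\sqrt{\frac{\gamma t}{k-1}},\qquad \Lambda=(n-1)\lambda(x_0),\qquad F(z)=e^{-\Lambda\left(1/2-U(z)\right)_+}.
\]
As $l\gamma\leq1$, we have $\Lambda\leq kl\lambda(x_0)\leq k\zeta$. The event $\wh\mu_N-\mu\geq\sigma\sqrt{t/N}$ implies $U(\xi)\geq1/2$, so
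\begin{equation}
\label{eq:F}
\pr{\wh\mu_N-\mu\geq\sigma\sqrt{t/N}}\leq\E F(\xi).
\end{equation}
For $\wh\mu_{N,T}$, at least half of the sampled sets must satisfy $\bar\xi_J\geq\theta$. We apply Hoeffding's inequality conditionally on the data, and then the bound $2Ta^2\geq\Lambda a-\Lambda^2/(8T)$, to get
\begin{equation}
\label{eq:FT}
\pr{\wh\mu_{N,T}-\mu\geq\sigma\sqrt{t/N}}\leq\E e^{-2T(1/2-U(\xi))_+^2}\leq e^{k^2\zeta^2/(8T)}\,\E F(\xi).
\end{equation}

Next, we replace the $\xi_j$ by normal variables one at a time, as in Lindeberg's method. Let $f$ be the function $F$ with all arguments but one fixed. It is nondecreasing. Each index belongs to a fraction $1/k$ of the sets $J$, so $\sup f\leq e^{\Lambda/k}\inf f\leq e^\zeta\inf f$. The sets $\{f>a\}$ are half-lines, and integration over $a$ gives
\[
\E f(\xi_1)-\E f(\Gamma_1)\leq\kappa\,(\sup f-\inf f)\leq\kappa\left(e^\zeta-1\right)\E f(\Gamma_1).
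\]
After $n$ replacements,
\begin{equation}
\label{eq:swap}
\E F(\xi)\leq\exp\left(n\kappa\left(e^\zeta-1\right)\right)\E F(\Gamma).
\end{equation}
Two results are needed to bound $\E F(\Gamma)$.

\begin{lemma}
\label{lemma:mad}
Let $\bar Y$ be the average of $l$ independent copies of a random variable $Y$ with finite variance. Then $\mad(\bar Y)\leq\sqrt{\gamma_l\var(Y)}$.
\end{lemma}

In Section \ref{sec:mad} we derive this lemma from known extremal results. The second result is our main tool, and it is proved in Section \ref{sec:frame}.

\begin{theorem}
\label{th:frame}
Let $u_1,\ldots,u_M$ be unit vectors in $\R^d$ and let $b\geq\sqrt{\log2}$. Assume that
\begin{enumerate}
\item[(a)] $\sum_ju_j=0$ and $\frac dM\sum_ju_ju_j^{\top}=I_d$;
\item[(b)] $\inf_c\frac1M\sum_j|\langle u_j,z\rangle-c|\leq b|z|/\sqrt d$ for all $z\in\R^d$.
\end{enumerate}
Let $U_x(z)$ be the fraction of indices $j$ with $\langle u_j,z\rangle\geq x$. Then for all $x\geq0$,
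\[
\E\exp\left(-d\,\lambda(x)\left(\tfrac12-U_x(\Gamma)\right)_+\right)\leq\exp\left(-\frac{dx^2}{2b^2}\right).
\]
In particular, the right-hand side bounds $\pr{\med{\langle u_j,\Gamma\rangle,\ j\in[M]}\geq x}$.
\end{theorem}

Assumption (b) alone bounds this median by $b|\Gamma|/\sqrt d$, which gives no useful information for $x<b$. The theorem says that the exponent suggested by that bound as $x\to\infty$ is valid for every $x$.

We apply the theorem in the hyperplane $H=\{z\in\R^n:\bar z=0\}$, which has dimension $d=n-1$. Set $\tau^2=\frac1l-\frac1n=\frac{k-1}n$, and define unit vectors $u_J\in H$ by
\[
\langle u_J,z\rangle=(\bar z_J-\bar z)/\tau,\qquad z\in\R^n,\ J\in\mathcal A_n^{(l)}.
\]
They sum to zero. The average of the matrices $u_Ju_J^\top$ is invariant under permutations of the coordinates and has trace $1$, so it equals $1/d$ times the projection onto $H$. This verifies (a).

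Let $z\in H$. For convex functions of a sample average, sampling without replacement gives a smaller expectation than sampling with replacement \citep[Theorem 4]{hoeffding}. Together with Lemma \ref{lemma:mad}, applied to a uniformly chosen coordinate of $z$, this shows that $\mad(\bar z_J)\leq|z|\sqrt{\gamma/n}$ when $J$ is uniform on $\mathcal A_n^{(l)}$. Hence (b) holds with
\[
b^2=\frac{\gamma d}{n\tau^2}=\gamma\,\frac{n-1}{k-1}\geq l\gamma\geq\log2.
\]

The projection of $\Gamma\in\R^n$ onto $H$ is independent of $\bar\Gamma$. Condition on $\bar\Gamma$, suppose that $\bar\Gamma<\theta$, and put $x=\min\big((\theta-\bar\Gamma)/\tau,\,x_0\big)$. Then $U(\Gamma)\leq U_x(\Gamma)$ and $\Lambda\geq d\,\lambda(x)$, so Theorem \ref{th:frame} yields
\[
\E\left[F(\Gamma)\mid\bar\Gamma\right]\leq\exp\left(-\frac{n\tau^2x^2}{2\gamma}\right)\leq\exp\left(-\frac{(\sqrt t-\sqrt n\,\bar\Gamma)^2}{2\gamma}\right)+e^{-t/2}.
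\]
When $\bar\Gamma\geq\theta$, we use $F\leq1$. Since $\sqrt n\,\bar\Gamma$ is standard normal, $\bar\Phi(\sqrt t)\leq\frac12e^{-t/2}$ and $\gamma\leq1$, we obtain
\[
\E F(\Gamma)\leq\bar\Phi(\sqrt t)+\sqrt{\frac{\gamma}{1+\gamma}}\,e^{-\frac t{2(1+\gamma)}}+e^{-t/2}\leq\frac52\,e^{-\frac t{2(1+\gamma)}}.
\]
In view of \eqref{eq:F}--\eqref{eq:swap}, this bounds the upper tails of both estimators. The lower tails follow on changing the sign of the data, which leaves $\kappa$ unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
(a) We may assume that $\kappa>0$. With $s=t/(k-1)$, the remainder in Theorem \ref{th:main} is at most $t\cdot2l\kappa(e^\zeta-1)/s$. If $s\leq1$, the factor multiplying $t$ is $O(\kappa/\sqrt s)$, which tends to zero uniformly over $t\geq t_{\min}$. If $1\leq s\leq\frac1{11}\log(1/\kappa)$, it is at most $2l\kappa^{1/11}\exp\big(5\sqrt{l\log(1/\kappa)}\big)=o(1)$.

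(b) Let $r=\lceil2^{-1/l}n\rceil+l$, which is at most $n$ for large $k$. If $\xi_1,\ldots,\xi_r\geq\theta$, then
\[
U(\xi)\geq\binom rl\Big/\binom nl\geq\left(\frac{r-l+1}n\right)^l>\frac12,
\]
and therefore $\wh\mu_N-\mu\geq\sigma\sqrt{t/N}$. The assumptions on $t$ imply that $\theta\to\infty$ and $\kappa\leq e^{-11\theta^2}\ll\bar\Phi(\theta)$. Thus
\[
p(t)\geq\left(\bar\Phi(\theta)-\kappa\right)^r=\exp\left(-(1+o(1))\,2^{-1/l}\,n\theta^2/2\right),
\]
and it remains to recall that $n\theta^2=t$.
\end{proof}

%################################
\section{Proof of Lemma \ref{lemma:mad}.}
\label{sec:mad}
%################################

We rely on the following two results.
\begin{enumerate}
\item[(A)] Let $h:[0,1]^2\to[0,1]$ be symmetric and measurable with integral $1/2$. Then
\[
\int_0^1\left(\int_0^1h(x,y)\,dy\right)^2dx\leq2^{-3/2}.
\]
This is the limiting form, at edge density $1/2$, of the theorem of \citet{ak}; see also \citet{rw}.
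\item[(B)] Let $l\geq6$ and $q=1-2^{-1/l}$. Suppose that $V_1,\ldots,V_l$ are i.i.d.\ with
\[
2q-1\leq V_1\leq1,\qquad \E V_1=\E V_1^2=q,\qquad \E(V_1-q)^3\geq0.
\]
Then $\mad(V_1+\cdots+V_l)\leq lq$. This is contained in \citet[Theorem E.1]{degrees}.
\end{enumerate}

Let $Y_1,\ldots,Y_l$ be the copies of $Y$, and let $c$ be a median of $\bar Y$. Put $S=\operatorname{sign}(\bar Y-c)$, where on the event $\{\bar Y=c\}$ we give $S$ a constant value in $[-1,1]$ that makes $\E S=0$. Define $u$ by $u(Y_i)=\E[S\mid Y_i]$, and let $v=\E u^2(Y_1)$. Then $|u|\leq1$, $\E u(Y_1)=0$, and
\[
\mad(\bar Y)=\E\left[S(\bar Y-c)\right]=\E\left[u(Y_1)Y_1\right]\leq\sqrt{v\var(Y)}.
\]
It therefore suffices to prove that $v\leq\gamma_l$.

The variables $u(Y_i)$ are the projections of $S$ onto $l$ orthogonal subspaces, so $lv\leq\E S^2\leq1$. This settles $l\in\{1,3,4,5\}$. For $l=2$, we apply (A) to $(1+S)/2$, viewed as a function of two uniform variables that generate $Y_1$ and $Y_2$. It gives $(1+v)/4\leq2^{-3/2}$, that is, $v\leq\sqrt2-1$.

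Now let $l\geq6$, so that $\gamma_l=q/(1-q)$, and suppose that $v>\gamma_l$. Choose $\omega=\pm1$ with $\omega\,\E u^3(Y_1)\geq0$. The variables
\[
V_i=q+\omega(1-q)\sqrt{\gamma_l/v}\;u(Y_i)
\]
satisfy the assumptions of (B). On the other hand, for every $a\in\R$,
\[
\E\Big|\sum_iV_i-a\Big|\geq\E\Big[\omega S\Big(\sum_iV_i-a\Big)\Big]=l(1-q)\sqrt{\gamma_lv}>lq.
\]
This contradicts (B) and completes the proof.

%########################
\section{Proof of Theorem \ref{th:frame}.}
\label{sec:frame}
%########################

The theorem reduces to the construction of a function of one variable.

\begin{lemma}
\label{lemma:psi}
Let $b\geq\sqrt{\log2}$ and $x\geq0$. There exists a measurable function $\psi:\R\to\R$ of at most quadratic growth such that
\begin{enumerate}
\item[(i)] $\E e^{-\psi(\Gamma_1)}\leq e^{-x^2/(2b^2)}$;
\item[(ii)] $\E\psi(W)\leq\lambda(x)\left(\frac12-\pr{W\geq x}\right)_+$ for every square-integrable $W$ with $\E W=0$ and $\mad(W)\leq b\|W\|_2$.
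\end{enumerate}
\end{lemma}

Let us first deduce the theorem. Fix $z\in\R^d$, and let $W=\langle u_j,z\rangle$ with $j$ uniform on $[M]$. By (a), $\E W=0$ and $\|W\|_2=|z|/\sqrt d$. By (b), property (ii) applies to $W$, and it gives
\[
\exp\left(-d\,\lambda(x)\left(\tfrac12-U_x(z)\right)_+\right)\leq\prod_{j=1}^M\left(e^{-\psi(\langle u_j,z\rangle)}\right)^{d/M}.
\]
We now use the inequality of \citet{bl} in the geometric form due to \citet{ball}. It states that if $u_j$ are unit vectors and $c_j>0$ satisfy $\sum_jc_ju_ju_j^\top=I_d$, then
\[
\E\prod_jf_j(\langle u_j,\Gamma\rangle)^{c_j}\leq\prod_j\left(\E f_j(\Gamma_1)\right)^{c_j}
\]
for all measurable $f_j\geq0$. Taking $c_j=d/M$ and $f_j=e^{-\psi}$, and applying (i), we obtain Theorem \ref{th:frame}.

\begin{proof}[Proof of Lemma \ref{lemma:psi}]
Every $W$ satisfies $\mad(W)\leq\|W\|_2$, so the function constructed for $b=1$ also serves for $b>1$. Assume then that $b\leq1$, and put $B=b^{-2}\in[1,1.443]$.

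\smallskip
\emph{Case 1: $x\leq1.04$.} Here the assumption on $\mad(W)$ is not needed. Let $w=(1+B)x\leq2.55$ and
\[
K=\log\frac{\Phi(w)}{\bar\Phi(w)},\qquad\psi(v)=Bxv+K\left(\tfrac12-I\{v\geq x\}\right).
\]
On $[0,\infty)$ we have $\phi(v)/\Phi(v)\leq1$ and $\phi(v)/\bar\Phi(v)\leq v+1$. Integrating these bounds gives $0\leq K\leq2w+w^2/2\leq\lambda(x)$, which proves (ii).

Next,
\[
\E e^{-\psi(\Gamma_1)}=e^{B^2x^2/2}\left(e^{-K/2}\Phi(w)+e^{K/2}\bar\Phi(w)\right)=e^{B^2x^2/2}\sqrt{4\Phi(w)\bar\Phi(w)}.
\]
The quantity under the root is the probability that a standard normal vector in the plane falls outside $[-w,w]^2$. Polar coordinates give the classical formula
\[
4\Phi(w)\bar\Phi(w)=\frac4\pi\int_0^{\pi/4}\exp\left(-\frac{w^2}{2\cos^2\varphi}\right)d\varphi.
\]
By Jensen's inequality, $\left(4\Phi(w)\bar\Phi(w)\right)^{1/w^2}$ is therefore nondecreasing in $w>0$. Since $\bar\Phi(2.55)<0.00539$, we have
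\[
4\Phi(2.55)\bar\Phi(2.55)<0.02145<\exp\left(-0.5908\cdot2.55^2\right).
\]
As $B/(1+B)<0.5908$, it follows that
\[
4\Phi(w)\bar\Phi(w)\leq e^{-Bw^2/(1+B)}=e^{-B(1+B)x^2}.
\]
This proves (i).

\smallskip
\emph{Case 2: $x>1.04$.} Set
\[
\rho=B-1,\qquad\beta=\frac2{\pi x^2},\qquad\alpha=1-\beta,\qquad A=\alpha B+\frac\beta2,\qquad y=\frac{B-\beta/2}A\,x.
\]
Then $0\leq\rho\leq0.443$ and $0<\beta\leq0.59$. Moreover,
\begin{equation}
\label{eq:y}
\frac yx=1+\frac{\beta\rho}A=1+\frac{\beta\rho}{1-\beta/2+(1-\beta)\rho}\in[1,1.295],
\end{equation}
because the last fraction is nondecreasing in both $\beta$ and $\rho$. Define
\[
I_0=\frac{e^{\beta y^2/2}}{\sqrt\beta},\qquad I_1=\frac{e^{-\beta x^2/2-2Axy}}{2Bx\sqrt{2\pi}},\qquad K=\log\frac{I_0}{I_1},
\]
and
\[
\psi_0(v)=\beta yv-\frac{\alpha v^2}2+\frac{K-\alpha By^2}2,\qquad\psi(v)=\psi_0(v)+I\{v\geq x\}\min\left(0,\,2\alpha Byv-K\right).
\]

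We begin with (i). Bounding the exponential of a maximum by the sum of the exponentials, we get
\[
e^{-\alpha By^2/2}\,\E e^{-\psi(\Gamma_1)}\leq e^{-K/2}\int_\R e^{-\beta v^2/2-\beta yv}\frac{dv}{\sqrt{2\pi}}+e^{K/2}\int_x^\infty e^{-\beta v^2/2-2Ayv}\frac{dv}{\sqrt{2\pi}}.
\]
The first integral equals $I_0$. The convex function $v\mapsto\beta v^2/2+2Ayv$ has slope $\beta x+2Ay=2Bx$ at $v=x$, so the second integral is at most $I_1$. Using $x\sqrt{2\pi\beta}=2$, $A+\beta/2=B-\beta\rho$ and $A(y-x)=\beta\rho x$, we find that
\begin{align*}
\left(\E e^{-\psi(\Gamma_1)}\right)^2\leq4e^{\alpha By^2}I_0I_1
&=\frac1B\exp\left(A(y-x)^2-\left(A+\tfrac\beta2\right)x^2\right)\\
&=\exp\left(-Bx^2+\frac{2\rho}\pi\cdot\frac yx-\log(1+\rho)\right).
\end{align*}
By \eqref{eq:y}, the middle term is at most $0.825\rho$. By concavity, $\log(1+\rho)\geq\rho\,\log(1.443)/0.443\geq0.827\rho$. This proves (i).

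We turn to (ii). Let $p=\min\left(\frac12,\pr{W\geq x}\right)$, $\delta=\frac12-p$ and $s=\|W\|_2$. Choose a multiple $\chi$ of $I\{W\geq x\}$ such that $0\leq\chi\leq1$ and $\E\chi=p$. For every $c$ we have $\E[\chi W]=\E[(\chi-p)(W-c)]$, and $|\chi-p|\leq\frac12+\delta$. Hence
\[
\E[\chi W]\leq\left(\tfrac12+\delta\right)\mad(W)\leq\left(\tfrac12+\delta\right)s/\sqrt B.
\]
Since $\psi(W)\leq\psi_0(W)+\chi\,(2\alpha ByW-K)$, it follows that
\begin{align*}
\E\psi(W)&\leq K\delta-\frac{\alpha By^2}2-\frac{\alpha s^2}2+\alpha\sqrt B\,y\,(1+2\delta)\,s\\
&\leq K\delta+\frac{\alpha By^2}2\left((1+2\delta)^2-1\right)\leq\left(K+3\alpha By^2\right)\delta.
\end{align*}
Here we maximized over $s$ and used $\delta\leq\frac12$. Finally, by \eqref{eq:y} and the bound $\log x^2\leq x^2-1$,
\[
K=\frac{\beta(y^2-x^2)}2+2Bx^2+\log\left(2\pi Bx^2\right)\leq1.5+4x^2,
\]
while $3\alpha By^2\leq3Ay^2\leq3Bxy\leq6x^2$. The sum of these two bounds is at most $\lambda(x)$, as required.
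\end{proof}

The same function $\psi$ gives information about the bias of a median of means. Recall that a random variable $Y$ with differential entropy $h(Y)$ has entropy power $\mathcal N(Y)=e^{2h(Y)}/(2\pi e)$, and that $\mathcal N(Y)=\var(Y)$ exactly when $Y$ is normal.

\begin{corollary}
\label{cor:entropy}
Let $\bar Y$ be the average of $l$ independent copies of a random variable $Y$ with finite variance and finite differential entropy. Then
\[
\left(\med{\bar Y}-\E Y\right)^2\leq\gamma_l\left(\var(Y)-\mathcal N(Y)\right).
\]
\end{corollary}

Without the term $\mathcal N(Y)$, the bound is immediate from Lemma \ref{lemma:mad}. In that form it is due to \citet{hs} for $l=1$, and it is stated with the constant $2^{1/l}-1$ in \citet[Corollary 1]{lp}.

\begin{proof}
Rescale $Y$ so that $\mathcal N(Y)=1$, and let $W=\sqrt l\,(\bar Y-\E Y)$. After a change of sign if necessary, $x=\med W\geq0$. The entropy power inequality \citep{stam} gives $h(W)\geq h(Y)$. Hence the Kullback--Leibler divergence $D$ of the law of $W$ from the standard normal law is at most $(\var(Y)-1)/2$. By Lemma \ref{lemma:mad}, we may apply Lemma \ref{lemma:psi} to $W$ with $b^2=l\gamma_l$. The variational formula for $D$ then yields
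\[
D\geq-\E\psi(W)-\log\E e^{-\psi(\Gamma_1)}\geq\frac{x^2}{2l\gamma_l},
\]
and the claim follows.
\end{proof}

\end{document}
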